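# Almost Sure Regret Analysis of Selfish UCB in the Multi-player Bandit Problem without Collision Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the multi-player multi-armed bandit problem in which players who choose the same arm receive zero reward and are not told that they collided. The simplest strategy for this problem, called Selfish, lets each player run UCB or KL-UCB on its own rewards. It usually works well in simulations, but it is known to suffer linear regret with positive probability, and its successes have remained unexplained.

We determine its almost sure behavior for any number of players and Bernoulli arms with distinct means. Either the players settle on the best arms and the regret is $(C^*+o(1))\log T$ for an explicit constant $C^*$, or the regret is linear and some player starves. We also show that a one-line modification removes the second case. If each player raises its indices to a vanishing floor and breaks ties at random, then the regret is $(C^*+o(1))\log T$ with probability one.

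## 1. Introduction

In the stochastic multi-armed bandit (MAB) problem, a player repeatedly chooses one of $K$ arms and observes a random reward from that arm only. Performance is measured by the regret, the reward lost relative to the best fixed choice. The single-player problem is well understood. Lai and Robbins (1985) gave a logarithmic lower bound, and index policies such as UCB (Auer et al., 2002) and KL-UCB (Cappé et al., 2013) attain logarithmic regret. Laws of large numbers for the regret of such policies are also known (Cowan and Katehakis, 2020; Fan and Glynn, 2022).

These results need the rewards of an arm to be identically distributed. That assumption fails when several learners share the arms.

### 1.1 Multi-player MAB problem without collision sensing

In the multi-player problem, $M$ players choose arms simultaneously, and players on the same arm receive zero. We consider the weakest feedback model, in which a player sees only its own reward. The following situation is the usual motivation.

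- **Example (channel selection by low-power devices).** Each device sends a packet on one of $K$ channels and waits for an acknowledgement. A missing acknowledgement may be caused by a poor channel or by another device. The devices do not know how many of them there are.

For this application, Bonnefoi et al. (2017) proposed that each device simply run a single-player algorithm. Besson and Kaufmann (2018) called this strategy *Selfish*. They observed that it has small regret in most runs and linear regret in a few, and they listed its analysis as an open question. Boursier and Perchet (2019) proved that linear regret does occur. Trinh and Combes (2021) added a small random perturbation to the indices and supported the resulting algorithm by simulations. To our knowledge, no positive regret guarantee has been proved for Selfish UCB, with or without such a modification. See Boursier and Perchet (2024) for a survey.

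The difficulty is that the empirical means are biased by collisions, while the collisions are determined by the empirical means. An index is therefore not an upper confidence bound on the mean of its arm, and the usual analysis has no starting point.

**Contribution:** We prove the following.

- **A dichotomy for Selfish UCB and Selfish KL-UCB.** Almost surely, one of two things happens. Either the players settle on the $M$ best arms and the regret divided by $\log T$ converges to an explicit constant, or the regret is linear and the average reward of some player is polynomially small infinitely often.
- **A modification that succeeds with probability one.** Raising every index to at least $\beta/\log t$ eliminates the second case. The players need no identities, communication, shared randomness, or knowledge of $M$, $T$ or the means.
- **Analysis technique.** We show that every collision involves a player whose normalized largest index is at a record low. This gives a pathwise bound on collisions. We then show that two players explore in the same round only finitely often, although their indices are deterministic functions of their rewards.

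## 2. Problem Setup

There are $K$ arms and $M$ players, with $2\le M\le K$. We write $[K]=\{1,\dots,K\}$. The variables $X_k(t)\sim\mathrm{Bernoulli}(\mu_k)$ are independent over arms and rounds. We assume
$$1>\mu_1>\mu_2>\dots>\mu_K>0,$$
and this order is unknown to the players.

At round $t$, player $m$ pulls an arm $A_m(t)$. If no other player pulls that arm, the pull is *solo* and yields $X_{A_m(t)}(t)$. Otherwise it yields $0$. A *collision* is a pair $(k,t)$ such that at least two players pull arm $k$ at round $t$.

Let $N_{m,k}(t)$ be the number of pulls of arm $k$ by player $m$ before round $t$, and let $S_{m,k}(t)$ be the total reward from those pulls. Let $Z_k(t)$ be the number of collisions on arm $k$ before round $t$, and let $Z(t)=\sum_k Z_k(t)$. The regret is
$$\mathrm{Reg}(T)=\sum_{t=1}^T\Bigl(\sum_{k\in[M]}\mu_k-\sum_{k\in[K]}\mu_k\mathbf 1\{\text{exactly one player pulls $k$ at round $t$}\}\Bigr).$$
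It is a random variable, and we study its sample paths.

## 3. Known Regret Bounds

### 3.1 Coordinated players

Let $\mathrm{kl}(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$. Anantharam et al. (1987) showed that a central controller with subpolynomial expected regret on every instance satisfies
$$\liminf_{T\to\infty}\frac{\mathbb E[\mathrm{Reg}(T)]}{\log T}\ge\sum_{k>M}\frac{\mu_M-\mu_k}{\mathrm{kl}(\mu_k,\mu_M)}.\tag{1}$$

Logarithmic expected regret is attainable without collision sensing (Boursier and Perchet, 2019; Shi et al., 2020; Lugosi and Mehrabian, 2022; Huang et al., 2022). Those algorithms contain dedicated procedures for acquiring arms, and several of them send messages through deliberate collisions. Their analyses do not apply to players who ignore each other.

### 3.2 Two obstacles for selfish players

The first obstacle is **persistent collision**. Two players with identical statistics choose the same arm unless there is a tie. Both receive zero, so their statistics remain identical. This is the known failure of Selfish. One could also imagine less rigid failures, in which players with different statistics keep displacing each other while all of them earn rewards at a constant rate.

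The second obstacle is **simultaneous exploration**. Suppose that the players occupy distinct arms but a better arm is vacant. If two players always test that arm in the same rounds, both see zeros and neither moves there. The regret would then be linear even with very few collisions.

Our results show that persistent collision forces some player to starve, and that otherwise simultaneous exploration eventually stops.

## 4. Selfish UCB Algorithm

Fix $\alpha>0$ and let $f(t)=\alpha\log t$. Let $d$ be either $\mathrm{kl}$, with $q\in[0,1]$, or $d(p,q)=2(p-q)^2$, with $q\in\mathbb R$. The first choice gives KL-UCB and the second gives UCB. For $n\ge1$ and $0\le s\le n$, define
$$u(s,n,t)=\sup\{q\ge s/n:\ n\,d(s/n,q)\le f(t)\}.$$
The index of player $m$ for arm $k$ is $U_{m,k}(t)=u(S_{m,k}(t),N_{m,k}(t),t)$. For $\beta\in[0,1]$, the *floor* is $\ell(t)=\beta/\log t$.

> **Algorithm 1: Selfish UCB with floor parameter $\beta$ (player $m$)**
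>
> 1. In rounds $1,\dots,K$, pull every arm once, in any order.
> 2. In each round $t>K$, pull an arm that maximizes $\max\{U_{m,k}(t),\ell(t)\}$. Break ties uniformly, using fresh private randomness.
> 3. Update $N_{m,k}$ and $S_{m,k}$ with the reward received.

For $\beta=0$, this is the original Selfish algorithm. For $\beta>0$, the rule differs only when all of a player's indices are at most $\ell(t)$. We call this a *floor round* for that player. In a floor round the player pulls a uniformly random arm.

The analysis rests on two observations. First, a player changes arms only when its current index has fallen to the level of its second-best index. Apart from the slow growth of $f$, the second-best index never increases. In a collision, the player who arrived last has seen only zeros since arriving, so the collision pushes down an index that is already at a record low. This cannot happen often unless all of that player's indices approach zero.

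Second, once the players occupy distinct arms, the time of a player's next exploration depends on the empirical mean of its own arm. These means fluctuate independently, which separates the exploration times.

## 5. Almost Sure Regret Bound

Put $\nu_k=0$ for $k\le M$ and $\nu_k=\mu_k$ for $k>M$. We say that the players **settle** if there is a bijection $h$ from the players to $[M]$ such that:

1. there are only finitely many rounds in which two or more players $m$ have $A_m(t)\ne h(m)$;
2. for every $m$ and every $k\ne h(m)$,
$$\lim_{T\to\infty}\frac{N_{m,k}(T)}{\log T}=\frac{\alpha}{d(\nu_k,\mu_{h(m)})}.$$

Consider a round in which only one player leaves its arm $j$, and suppose it pulls arm $k$. The round costs $\mu_j-\mu_k$ if $k>M$ and $\mu_j+\mu_k$ if $k\le M$. Hence, if the players settle, $\mathrm{Reg}(T)/\log T$ converges to
$$C^*=\alpha\sum_{j\in[M]}\Biggl(\sum_{k>M}\frac{\mu_j-\mu_k}{d(\mu_k,\mu_j)}+\sum_{k\in[M]\setminus\{j\}}\frac{\mu_j+\mu_k}{d(0,\mu_j)}\Biggr).\tag{2}$$

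**Theorem 1 (Dichotomy for Selfish).** *Let $\beta=0$. There is a constant $c>0$ such that, almost surely, exactly one of the following holds.*

*(a) The players settle, and $\mathrm{Reg}(T)/\log T\to C^*$.*

*(b) We have $\liminf_{T}\mathrm{Reg}(T)/T\ge c$, and some player $m$ starves, in the sense that $\sum_kS_{m,k}(t)\le t^{1-c}$ for infinitely many $t$.*

**Theorem 2 (Regret of Selfish with a floor).** *Let $\beta\in(0,1]$. Almost surely, the players settle and*
$$\lim_{T\to\infty}\frac{\mathrm{Reg}(T)}{\log T}=C^*.$$
*Moreover, $\mathbb E[Z(T)]=O((\log T)^C)$ for a constant $C$.*

Constants may depend on $K$, $M$, the means, $d$, $\alpha$ and $\beta$. For KL-UCB with $\alpha=1$, the terms of (2) with $j=M$ and $k>M$ equal the right side of (1). The remaining terms arise because each player tests every arm for itself.

**Almost sure regret and expected regret.** Theorem 2 implies that for every $\delta>0$ there is a constant $C_\delta$ such that, with probability at least $1-\delta$,
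$$\mathrm{Reg}(T)\le(1+\delta)C^*\log T+C_\delta\quad\text{for all }T.$$
We do not claim logarithmic expected regret. Early collisions can depress the estimate of a good arm, and we do not bound the expected time needed to repair it.

## 6. Regret Analysis

Section 6.1 introduces notation and proves the record-low property. Section 6.2 derives both theorems from a sequence of lemmas, whose proofs are in the Appendix.

### 6.1 Additional notation

Let $\Delta$ be the smallest gap between consecutive terms of $1,\mu_1,\dots,\mu_K,0$. Put
$$a=\lceil 8/\Delta\rceil,\qquad \gamma=\mu_K/4,\qquad b(t)=\lceil(1+\alpha)a^2\log t\rceil .$$
Note that $\gamma\ge2/a$. For $t>K$, the *level* of player $m$ is
$$H_m(t)=\max\bigl\{\ell(t),\ \max_kU_{m,k}(t)\bigr\}.$$
Outside floor rounds, the level is the index of the arm pulled. Let $F(t)$ be the number of floor rounds before $t$, summed over the players. Indices are positive, so $F\equiv0$ when $\beta=0$.

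A *streak* is a maximal block of consecutive rounds in which a player pulls the same arm. We *charge* each collision after round $K$ to a colliding player whose current streak began last, breaking ties by player number. Another player has been on the arm throughout that streak. Thus the charged player has received only zeros in its streak so far.

**Lemma 3 (Record low).** *If a collision at round $t$ is charged to player $m$, then*
$$\frac{H_m(t)}{f(t)}\le\frac{H_m(s)}{f(s)}\qquad\text{for all }K<s\le t.$$

*Proof.* Let $V_k(s)=\max\{U_{m,k}(s),\ell(s)\}/f(s)$. By Fact 11(ii) and (iii) in the Appendix, $V_k(s+1)\le V_k(s)$ unless the player receives reward $1$ from arm $k$ at round $s$. In particular, only the pulled arm, which has the largest value, can increase. Hence the second-largest value $G(s)$ among $V_1(s),\dots,V_K(s)$ is nonincreasing in $s$.

Let $t_0$ be the first round of the current streak, or $K+1$ if that is later. The player has received only zeros since $t_0$, so $H_m(s)/f(s)=\max_kV_k(s)$ is nonincreasing on $[t_0,t]$. If $t_0>K+1$, the arm pulled at $t_0$ was not pulled at $t_0-1$. Therefore, for $K<s<t_0$,
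$$H_m(t_0)/f(t_0)\le G(t_0-1)\le G(s)\le H_m(s)/f(s).\qquad\square$$

Running minima of indices also appear in Weber's (1992) proof of the Gittins index theorem. Sarin and Vahid (1999) exploit the fact that a greedy learner revises only its currently best assessment. The new step here is the link to collisions through the last arrival.

### 6.2 Proof of Theorems 1 and 2

Let $T_1$ be a sufficiently large deterministic constant. The constants $C_0,C_1,\varepsilon,c_1$ below do not depend on $T_1$, which is chosen after them. The first lemma contains all the probability needed to bound collisions.

**Lemma 4 (Accuracy of indices).** *There is a random integer $\tau_0\ge T_1$ with $\mathbb E[\tau_0^2]<\infty$ such that the following hold for every $\tau\ge\tau_0$.*

*(i) If $t\le\tau$ and $N_{m,k}(t)\ge b(\tau)$, then $t>K$, $\ell(t)<\gamma$, and $U_{m,k}(t)\le\mu_k+3/a\le1-\Delta/2$.*

*(ii) If in addition $N_{m,k}(t)\ge aZ_k(t)$, then $U_{m,k}(t)\ge\mu_k-3/a\ge\gamma$. In that case, at round $t$, player $m$ does not pull any arm $j>k$ with $N_{m,j}(t)\ge b(\tau)$.*

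*(iii) $F(\tau)\le C_0\tau/\log\tau$.*

Lemma 3 limits the number of collisions that can be charged to a player.

**Lemma 5 (Total charge).** *Let $\tau_0\le T\le\tau$, and fix $m$ and $k$. Let $\mathcal C_{m,k}$ be the set of rounds $t\in[T,\tau)$ such that:*

- *a collision on arm $k$ is charged to $m$ at round $t$;*
- *$N_{m,k}(t)\ge b(\tau)$;*
- *the next pull of $k$ by $m$, if it occurs before $\tau$, is not in a floor round of $m$.*

*If $H_m(t)\ge\lambda$ on $[T,\tau)$ for some $\lambda\in(0,1]$, then*
$$\sum_{t\in\mathcal C_{m,k}}\frac1{N_{m,k}(t)}\le1+\frac4\Delta\log\frac{\log\tau}{\lambda\log T}.$$

This bound is weak when the charged player has pulled the arm very often. In that situation, however, the player holds the arm securely and the others soon stop trying it. Combining the two situations, arm by arm from best to worst, gives the central estimate.

**Lemma 6 (Growth of collisions).** *There is a constant $C_1\ge1$ with the following property. If $\tau_0\le T\le\tau$ and $H_m(t)\ge\gamma$ for all $m$ and all $t\in[T,\tau)$, then*
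$$Z(\tau)\le C_1\Bigl(\frac{\log\tau}{\log T}\Bigr)^{C_1}\bigl(Z(T)+\log\tau\bigr).$$

Put $\varepsilon=1/(4aKC_1)$ and $c_1=\varepsilon\Delta/(16MK)$. Call a round $T\ge\tau_0$ *quiet* if $Z(T)\le\varepsilon T$.

**Lemma 7 (One quiet round suffices).** *If $T$ is quiet, then $Z(t)\le2C_1T(\log t)^{C_1+1}$ for all $t\ge T$.*

**Lemma 8 (Absence of quiet rounds).** *If $T\ge\tau_0$ and no round in $[T,T^2]$ is quiet, then $H_m(t)\le T^{-c_1}$ for some $m$ and some $t\in[T,T^2)$.*

We call a function *polylogarithmic* if it is eventually bounded by a power of $\log t$. The power and the starting time may depend on the sample path.

**Lemma 9 (Home arms).** *Suppose that $Z(t)$ is polylogarithmic. Then there are distinct arms $h(1),\dots,h(M)$ such that $N_{m,k}(t)$ is polylogarithmic whenever $k\ne h(m)$.*

We call $h(m)$ the *home* of player $m$. The player is *away* when it pulls another arm.

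**Lemma 10 (Simultaneous exploration).** *Almost surely on the event that $Z(t)$ is polylogarithmic, there are only finitely many rounds in which two players are away.*

The proof bounds the probability of a simultaneous exploration by a product of two small probabilities. Komiyama et al. (2015) used this idea for multiple-play Thompson sampling, where the independence comes from posterior samples, and they noted that deterministic indices lack this source of independence. In Lemma 10 it comes from the rewards of the home arms.

**Step 1: the players settle almost surely if there is a quiet round.** Lemmas 7, 9 and 10 apply. Each player makes a solo pull of its home in all but polylogarithmically many rounds, so $U_{m,h(m)}(t)\to\mu_{h(m)}$. In particular, floor rounds eventually stop.

Fix $m$, write $h=h(m)$, and let $k\ne h$. Player $m$ pulls $k$ infinitely often. Otherwise $\liminf_tU_{m,k}(t)\ge1>\mu_h$, and the player would stop pulling $h$.

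By Lemma 10, all other players are at home during all but finitely many of these pulls. The empirical mean $S_{m,k}(t)/N_{m,k}(t)$ therefore tends to $0$ if $k$ is another player's home, and to $\mu_k$ otherwise. In the latter case $\mu_k>\mu_h$ is impossible, because $U_{m,k}(t)$ would eventually stay above $U_{m,h}(t)$. Thus every home is better than every arm that is not a home. The homes form the set $[M]$, and the limit of the empirical mean is $\nu_k<\mu_h$.

Fix a small $\delta>0$ and let $T$ be large. At the last pull of $k$ before $T$, the index of $k$ was at least $\mu_h-\delta$. Hence
$$(N_{m,k}(T)-1)\bigl(d(\nu_k,\mu_h-\delta)-o(1)\bigr)\le f(T).$$
The last pull of $h$ before $T$ occurred after $T/2$. At that round the index of $k$ was at most $\mu_h+\delta<1$. Hence
$$N_{m,k}(T)\bigl(d(\nu_k,\mu_h+\delta)+o(1)\bigr)\ge f(T/2).$$
Letting $T\to\infty$ and then $\delta\to0$ shows that the players settle.

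**Step 2: proof of Theorem 1.** If there is a quiet round, (a) holds by Step 1. Otherwise $Z(t)>\varepsilon t$ for all $t\ge\tau_0$. A round contains at most $K$ collisions, and a round with a collision costs at least $\mu_M$. Thus $\liminf_T\mathrm{Reg}(T)/T\ge\varepsilon\mu_M/K$.

By Lemma 8, for every $T\ge\tau_0$ there are $m$ and $t\in[T,T^2)$ with $H_m(t)\le t^{-c_1/2}$. Every empirical mean is at most the level, so
$$\sum_kS_{m,k}(t)\le tH_m(t)\le t^{1-c_1/2}.$$
Some player occurs here for infinitely many $t$, which gives (b). The two cases exclude each other. $\square$

**Step 3: proof of Theorem 2.** For $t\in[\tau_0,\tau_0^2)$ we have
$$H_m(t)\ge\frac{\beta}{2\log\tau_0}>\tau_0^{-c_1},$$
provided that $T_1$ is large. By Lemma 8 there is a quiet round $T\le\tau_0^2$, and Step 1 applies.

Using Lemma 7 for $t\ge T$ and $Z(t)\le KT$ for $t<T$, we get
$$Z(t)\le(K+2C_1)\,\tau_0^2\,(\log t)^{C_1+1}\qquad(t\ge3).$$
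Taking expectations completes the proof. $\square$

## 7. Discussion

Selfish UCB can fail only by starving a player. No intermediate rate of regret occurs, and the players cannot remain on distinct but suboptimal arms. A player can detect starvation from its own indices, which is why a private floor suffices. The constant $C_1$ in our proof is very large, so the results should be read as asymptotic. Two questions remain open.

- **Indices that are randomized in every round.** Our theorems do not cover selfish Thompson sampling or the perturbation of Trinh and Combes (2021). Under those rules the second-largest unperturbed index can increase, so Lemma 3 fails.
- **Tied or player-dependent means.** Lemma 6 uses a strict ranking of the arms that is common to all players. Removing this assumption requires a different induction.

## A. Appendix

### A.1 Key facts

**Fact 11 (Properties of the index).** *Let $t\ge3$ and $p=s/n$.*

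*(i) $p\le u(s,n,t)\le p+\sqrt{f(t)/(2n)}$.*

*(ii) As $t$ increases, $u(s,n,t)$ is nondecreasing and $u(s,n,t)/f(t)$ is nonincreasing.*

*(iii) $u(s,n+1,t)\le u(s,n,t)$. If $u(s,n,t)\le1-\Delta/2$, then*
$$u(s,n+1,t)\le e^{-\Delta/(4n)}u(s,n,t).$$

*(iv) Regard $u$ as a function of $p$ and $y=\sqrt{f(t)/n}$. For $p$ in a compact subinterval of $(0,1)$ and $y$ small enough, $\partial u/\partial p\in[1/2,2]$ and $\partial u/\partial y$ is bounded.*

*Proof.* Part (i) follows from $d(p,q)\ge2(p-q)^2$, which for $\mathrm{kl}$ is Pinsker's inequality.

For (ii), the function $d(p,\cdot)$ is convex and increasing to the right of $p$. Hence $u$ is a nonnegative, nondecreasing, concave function of $f\ge0$, which gives both claims. For $\mathrm{kl}$ with $p=1$, it is constant.

For (iii) with quadratic $d$, we have $u(s,n+1,t)\le\sqrt{n/(n+1)}\,u(s,n,t)$, and $\log(1+1/n)\ge1/(2n)$. For $\mathrm{kl}$ with $s=n$, the index is $1$ and there is nothing to prove. If $s<n$, treat $n$ as real and differentiate $n\,\mathrm{kl}(s/n,u)=f(t)$:
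$$\frac{\partial u}{\partial n}=-\frac{u(1-u)}{n(u-p)}\log\frac{1-p}{1-u}\le-\frac{u(1-u)}{n}.$$
The inequality uses $\log x\ge1-1/x$. Thus $u$ decreases in $n$, and $\partial\log u/\partial n\le-\Delta/(2n)$ once $u\le1-\Delta/2$. Integrating from $n$ to $n+1$ gives the claim.

For (iv), write $d(p,q)=(q-p)^2g(p,q)$, where $g$ is smooth and positive on $(0,1)^2$. Apply the implicit function theorem to $(u-p)\sqrt{g(p,u)}=y$. The solution is continuously differentiable and equals $p$ at $y=0$. $\square$

**Fact 12 (Uniform Hoeffding bound).** *Let $Y_1,Y_2,\dots$ be an adapted sequence in $[0,1]$, and let $\bar Y_i$ be the conditional mean of $Y_i$ given the past. For $\eta>0$ and $x\ge0$,*
$$\Pr\Bigl(\exists n:\ \sum_{i\le n}(Y_i-\bar Y_i)>\eta n+x\Bigr)\le e^{-8\eta x}.$$
*The same bound holds with $\bar Y_i-Y_i$ in place of $Y_i-\bar Y_i$.*

This is Ville's inequality for $\exp\bigl(8\eta\sum_{i\le n}(Y_i-\bar Y_i)-8\eta^2n\bigr)$, which is a supermartingale by Hoeffding's lemma. It also applies to a sum over rounds that are selected before their rewards are drawn.

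### A.2 Proof of Lemma 4

Whether a pull at round $t$ is solo is determined before the variables $X_k(t)$ are drawn. Let $x_1$ be the least nonnegative number with the following property: for all $m,k$ and every attained number $n$ of solo pulls of $k$ by $m$, the total reward of the first $n$ of them is within $n/a+x_1$ of $n\mu_k$. Fact 12 gives
$$\Pr(x_1>x)\le2MKe^{-8x/a}.$$

In a floor round, a player chooses uniformly and independently of the other players. At least one arm is not chosen by any other player, because $M\le K$. The conditional probability of a reward is therefore at least $p_0=\mu_K/K$. Let $x_2$ be the least nonnegative number such that every player earns at least $np_0/2-x_2$ in its first $n$ floor rounds, for every attained $n$. Fact 12 gives
$$\Pr(x_2>x)\le Me^{-4p_0x}.$$

Let $\tau_0$ be the least integer $\tau\ge T_1$ with $ax_1\le b(\tau)$ and $x_2\le\sqrt\tau$. For $\tau\ge T_1$,
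$$\Pr(\tau_0>\tau)\le2MK\tau^{-8}+Me^{-4p_0\sqrt\tau},$$
so $\mathbb E[\tau_0^2]<\infty$.

(i) Write $N=N_{m,k}(t)$ and $S=S_{m,k}(t)$. Since $t>N\ge b(T_1)$, we have $t>K$ and $\ell(t)<\gamma$ when $T_1$ is large. Moreover,
$$S/N\le\mu_k+1/a+x_1/N\le\mu_k+2/a.$$
Fact 11(i) and $N\ge b(\tau)$ give $U_{m,k}(t)\le S/N+1/a$. Finally, $3/a\le3\Delta/8$.

(ii) At least $N-Z_k(t)$ of the pulls were solo. Hence
$$S\ge\mu_k(N-Z_k(t))-N/a-x_1\ge(\mu_k-3/a)N.$$
This gives the lower bound on the index, which exceeds $\ell(t)$. If $j>k$ and $N_{m,j}(t)\ge b(\tau)$, then part (i) gives $U_{m,j}(t)\le\mu_j+3/a<\mu_k-3/a$. So arm $j$ is not pulled.

(iii) Suppose that a player's $(n+1)$-th floor round is $s<\tau$. All of its empirical means are then at most $\ell(s)$, so its total reward is at most $s\ell(s)\le\tau/\log\tau$. Therefore $np_0/2\le\tau/\log\tau+\sqrt\tau$. Summing over the players gives the claim. $\square$

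### A.3 Proof of Lemma 5

Write $L(t)=H_m(t)/f(t)$, and let $t_1<\dots<t_r$ be the elements of $\mathcal C_{m,k}$. For $i<r$, let $t'\le t_{i+1}$ be the first round after $t_i$ in which $m$ pulls $k$. This is not a floor round, so $L(t')=U_{m,k}(t')/f(t')$.

The reward at $t_i$ was zero, and $U_{m,k}(t_i)\le1-\Delta/2$ by Lemma 4(i). Lemma 3, followed by Fact 11(ii) and (iii), gives
$$L(t_{i+1})\le L(t')\le\exp\Bigl(-\frac{\Delta}{4N_{m,k}(t_i)}\Bigr)L(t_i).$$
We have $L(t_1)\le1/f(T)$ and $L(t_r)\ge\lambda/f(\tau)$. Taking logarithms and summing bounds the terms with $i<r$. The last term is at most $1$. $\square$

### A.4 Proof of Lemma 6

There are no floor rounds in $[T,\tau)$, since $\ell(T)<\gamma$. Write $b=b(\tau)$ and $\rho=\log\tau/\log T$. Fix an arm $k$, and put
$$n=b+Z_k(T)+\sum_{j<k}Z_j(\tau),\qquad z(t)=n+Z_k(t)\quad(1\le t\le\tau).$$
Then $z(T)\le2n$. We will bound $z(\tau)/z(T)$.

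Call player $m$ *retired* at round $t$ if $N_{m,j}(t)\ge an$ for some $j<k$, and *active* otherwise. Retirement is permanent. By Lemma 4(ii), applied to arm $j$,
$$\text{before round $\tau$, a retired player pulls $k$ only when }N_{m,k}(t)<b.\tag{3}$$
Define the constants
$$D=(K+1)a+1,\qquad Q=1+3MaD.$$

**Claim A.** *For each $m$, there are at most $Kan$ rounds $t<\tau$ in which $m$ is active, $N_{m,k}(t)\ge az(t)$, and $m$ does not pull $k$.*

Suppose that the player pulls $j\ne k$ in such a round. If $j<k$, then $N_{m,j}(t)<an$ because the player is active. If $j>k$, then $N_{m,j}(t)<b\le an$ by Lemma 4(ii). Each arm therefore accounts for at most $an$ of these rounds.

**Claim B.** *At any round $t\le\tau$, at most one active player has $N_{m,k}(t)>Dz(t)$.*

Suppose that two active players do. Let $s$ be the first round at which one of their counts on $k$ reaches $az(t)$. Call that player $m$ and the other $m'$, so that $N_{m',k}(s)\le az(t)$. By Claim A, player $m$ pulls $k$ in all but $Kan$ rounds of $[s,t)$. Apart from those rounds, every pull of $k$ by $m'$ in $[s,t)$ is a collision. Hence
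$$N_{m',k}(t)\le az(t)+Kan+Z_k(t)\le Dz(t),$$
a contradiction.

Say that player $m$ *dominates* at round $s$ if it is active and $N_{m,k}(s)\ge aQz(s)$.

**Claim C.** *If $m$ dominates at $s\in[T,\tau)$, then $z(t)\le Qz(s)$ for every $t\in[s,\tau]$ such that $m$ is active throughout $[s,t)$.*

We use induction on $t$. Suppose that the bound holds on $[s,t)$. Then Claim A applies throughout this interval, so $m$ is absent from $k$ in at most $Kan$ of its rounds.

Consider another player $m'$ that is active at $s$. It can earn a reward from $k$ only when $m$ is absent. Since $aQ>D$, Claim B gives
$$S_{m',k}(t)\le Dz(s)+Kan\le2Dz(s).$$
Whenever $m'$ pulls $k$ in $[s,t)$, its index for $k$ is at least $\gamma\ge2/a$. By Fact 11(i), either its count is less than $b$ or its empirical mean is at least $1/a$. In both cases its count is at most $2aDz(s)$. Thus $m'$ pulls $k$ at most $3aDz(s)$ times in $[s,t)$. By (3), the same bound holds for a player that is retired at $s$.

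Every collision involves a player other than $m$. Therefore $z(t)\le z(s)+3MaDz(s)=Qz(s)$, which proves the claim.

**Growth of $z$.** Scan $[T,\tau)$ from left to right. Whenever no episode is in progress and some player dominates, start an *episode* that lasts until this player retires or round $\tau$ is reached. There are at most $M$ episodes. By Claim C, they increase $\log z$ by at most $M\log Q$ in total.

Outside the episodes, a collision on $k$ at round $t$ increases $\log z$ by at most $1/z(t)$. Let $m$ be the charged player.

- At most $Mb$ of these collisions have $N_{m,k}(t)<b$. Together they contribute at most $Mb/n\le M$.
- In every other collision, $m$ is active by (3) and does not dominate. Hence $1/z(t)\le aQ/N_{m,k}(t)$, and $t\in\mathcal C_{m,k}$.

Lemma 5 with $\lambda=\gamma$ now gives
$$\log\frac{z(\tau)}{z(T)}\le M\log Q+M+MaQ\Bigl(1+\frac4\Delta\log\frac\rho\gamma\Bigr).$$
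Consequently, for a constant $C'$,
$$Z_k(\tau)\le C'\rho^{C'}\Bigl(b+Z(T)+\sum_{j<k}Z_j(\tau)\Bigr).$$
Induction on $k$ gives $Z(\tau)\le(1+C'\rho^{C'})^K(b+Z(T))$. Since $b=O(\log\tau)$ and $\rho\ge1$, the lemma follows. $\square$

### A.5 Proof of Lemma 7

We show by induction that
$$Z(t)\le\frac{t}{2aK}\qquad\text{for all }t\ge T.\tag{4}$$
It holds at $t=T$. Suppose that it holds on $[T,\tau)$.

At each round $t$ of this interval, every player has pulled some arm at least $(t-1)/K\ge t/(2K)$ times. For large $T_1$, this number is at least $\max\{b(t),aZ(t)\}$. Lemma 4(ii) then gives $H_m(t)\ge\gamma$. By Lemma 6,
$$Z(\tau)\le C_1\Bigl(\frac{\log\tau}{\log T}\Bigr)^{C_1}(\varepsilon T+\log\tau).\tag{5}$$

The function $(\log t)^{C_1}/t$ is decreasing for $t\ge e^{C_1}$. For large $T_1$, the right side of (5) is therefore at most
$$C_1\varepsilon\tau+C_1(\log\tau)^{C_1+1}\le\frac{\tau}{2aK}.$$
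This proves (4). Hence (5) holds for all $\tau\ge T$, and it implies the lemma. $\square$

### A.6 Proof of Lemma 8

Put $\tau=T^2$. Call a collision $(k,t)$ with $t\in[T,\tau)$ *counted* if $t\in\mathcal C_{m,k}$ for the charged player $m$.

Fix $t\in[T,\tau]$ and consider the uncounted collisions in $[T,t)$. At most $MKb(\tau)$ of them fail the condition on the count. Each remaining one determines a distinct pull in a floor round, namely the charged player's next pull of the same arm. For each player and arm, at most one of these pulls occurs at or after $t$. By Lemma 4(iii), the number of uncounted collisions is thus at most
$$MKb(T^2)+F(t)+MK\le\varepsilon t/2$$
when $T_1$ is large.

Let $J(t)$ be the number of counted collisions in $[T,t)$. Since $Z(t)>\varepsilon t$ and $Z(T)\le KT$, we have $J(t)\ge\varepsilon t/2-KT$. Summation by parts gives
$$\sum_{(k,s)\text{ counted}}\frac1s\ge\sum_{t=T+1}^{\tau}\frac{J(t)}{t(t-1)}\ge\frac\varepsilon2\log T-K.$$

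Let $\lambda$ be the minimum of $1$ and all levels $H_m(t)$ with $t\in[T,\tau)$. Since $N_{m,k}(s)\le s$, Lemma 5 gives
$$\frac\varepsilon2\log T-K\le MK\Bigl(1+\frac4\Delta\log\frac2\lambda\Bigr).$$
Thus $\log(1/\lambda)\ge2c_1\log T-O(1)$, and $\lambda\le T^{-c_1}$ when $T_1$ is large. $\square$

### A.7 Proof of Lemma 9

Fix $m$. Let $h$ be the best arm for which $N_{m,h}(t)$ is not polylogarithmic. Such an arm exists because the counts sum to $t-1$. Choose $B$ so that, for all large $t$,
$$aZ(t)+Kb(t)+\sum_{j<h}N_{m,j}(t)\le\tfrac12(\log t)^B.\tag{6}$$
Choose $s\ge\tau_0$ with $N_{m,h}(s)\ge(\log s)^B$. We may take $s$ so large that, for all $t\ge s$, inequality (6) holds and $(\log t)^B\le(\log s)^B+t-s$.

We claim that $N_{m,h}(t)\ge\frac12(\log t)^B$ for all $t\ge s$. Suppose that this holds on $[s,t)$. By (6) and Lemma 4(ii), during this interval the player pulls an arm $j>h$ only when its count is less than $b(t)$. Using (6) again, the player is absent from $h$ in at most $\frac12(\log t)^B$ rounds of $[s,t)$. Therefore
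$$N_{m,h}(t)\ge(\log s)^B+(t-s)-\tfrac12(\log t)^B\ge\tfrac12(\log t)^B.$$

This proves the claim, and it shows that the number of absences is polylogarithmic. Set $h(m)=h$. Two players cannot have the same home, since $Z(t)$ would then grow linearly. $\square$

### A.8 Proof of Lemma 10

We write $\tilde O(\cdot)$ to hide powers of the logarithm. Let $W_h(t)=\sum_{s<t}X_h(s)$. These binomial variables do not depend on the actions of the players, and they are independent for different arms.

For an arm $h$ and an integer $B\ge1$, let $E_{h,B}(t)$ be the deterministic set of integers $w\in[0,t-1]$ such that
$$\Bigl|\frac w{t-1}-\mu_h\Bigr|\le t^{-2/5}\tag{7}$$
and, for some integers $0\le x\le n$ with $1\le n\le(\log t)^B$,
$$|u(w,t-1,t)-u(x,n,t)|\le\frac{(\log t)^B}{t}.\tag{8}$$

**Step 1: an absence forces $W_h(t)$ into this set.** Suppose that $Z$ is polylogarithmic and that player $m$, with home $h$, is away at a large round $t$. Let $s\le t$ be the first round of this absence. By Lemma 9, $t-s=\tilde O(1)$.

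Let $k=A_m(s)$, $x=S_{m,k}(s)$ and $n=N_{m,k}(s)=\tilde O(1)$. The player pulled $h$ at round $s-1$ and $k$ at round $s$. Neither is a floor round, because the index of the home tends to $\mu_h$. By Fact 11(ii),
$$U_{m,h}(s)\le u(x,n,s)\le u(x,n,t)\le\frac{f(t)}{f(s-1)}u(x,n,s-1)\le\frac{f(t)}{f(s-1)}U_{m,h}(s-1).\tag{9}$$

At rounds $s-1$ and $s$, the player's count on $h$ is $t-\tilde O(1)$ and its total reward from $h$ is $W_h(t)-\tilde O(1)$. By Fact 11(iv), both ends of (9) equal $u(W_h(t),t-1,t)+\tilde O(1/t)$.

Hoeffding's inequality and the Borel–Cantelli lemma show that, almost surely, $w=W_h(t)$ satisfies (7) for all large $t$. Hence there is a $B$, depending on the sample path, such that for all large $t$ and all $m$,
$$m\text{ is away at round }t\ \Longrightarrow\ W_{h(m)}(t)\in E_{h(m),B}(t).\tag{10}$$

**Step 2: the set is small.** Fix $h$ and $B$. For large $t$, Fact 11(iv) shows that increasing $w$ by one within the range (7) increases $u(w,t-1,t)$ by at least $1/(2t)$. Each pair $(x,n)$ therefore admits at most $4(\log t)^B+1$ values of $w$, and $|E_{h,B}(t)|=\tilde O(1)$. Every point probability of $W_h(t)$ is $O(t^{-1/2})$, so
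$$\Pr\bigl(W_h(t)\in E_{h,B}(t)\bigr)=\tilde O(t^{-1/2}).\tag{11}$$

**Step 3: the set is usually empty.** Let $T$ be large, and suppose that $E_{h,B}(t)$ is nonempty for some $t\in[T,2T)$. By (7), (8) and Fact 11(i), some pair $(x,n)$ with $n\le(\log 2T)^B$ satisfies
$$|u(x,n,t)-\mu_h|\le2T^{-2/5}.\tag{12}$$
In this range, $f(t)=n\,d(x/n,u(x,n,t))$. Moreover, $d(p,\cdot)$ is Lipschitz near $\mu_h$, uniformly in $p\in[0,1]$. If the same pair satisfies (12) at two rounds $t,t'\in[T,2T)$, then
$$\frac{\alpha|t-t'|}{2T}\le|f(t)-f(t')|=O(nT^{-2/5}).$$
There are $\tilde O(1)$ pairs. Hence $E_{h,B}(t)$ is nonempty for only $\tilde O(T^{3/5})$ rounds of $[T,2T)$.

**Step 4: summation.** Let $h\ne h'$. By independence, (11) and Step 3,
$$\sum_{t=T}^{2T-1}\Pr\bigl(W_h(t)\in E_{h,B}(t),\ W_{h'}(t)\in E_{h',B}(t)\bigr)=\tilde O(T^{3/5})\cdot\tilde O(T^{-1})=\tilde O(T^{-2/5}).$$
This is summable over $T=2^i$. By the Borel–Cantelli lemma, almost surely the joint event occurs only finitely often. This holds simultaneously for all pairs $h\ne h'$ and all integers $B$. The homes are distinct, so (10) completes the proof. $\square$
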